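# Spline Curves and the Problem of Graduation on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**1. *Introduction.*** — Schoenberg [1], building on Whittaker's method of graduation [2], proved that a sum of squared residuals plus a multiple of $\int (f^{(m)})^2$ has exactly one minimizer, and that this minimizer is a natural spline. The same expression makes sense when the ordinates are points of a Riemannian manifold. There, however, the minimum need not be attained, because the penalty does not control the speed of the curve. The existence theorems that we know of avoid this difficulty by adding a term to the functional or by prescribing derivatives.

We show that the unaltered problem is solvable, for every order $m\ge2$ and any $n\ge m$ data, on every Hadamard manifold (complete, simply connected, of nonpositive curvature) and on a wider class described in section 3. The solutions are natural splines. The graduated values are unique for almost all data, and already in the hyperbolic plane they are not unique for all data. The proof rests on a bound for the speed whose constant involves neither the dimension nor the size of the curvature.

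We also show that a symmetric space has this existence property only if it is a Hadamard manifold. On symmetric spaces of compact type, existence is recovered for sufficiently many data in general position and a small smoothing parameter.

**2. *Splines on a Manifold.*** — Let $M$ be a complete connected Riemannian manifold of dimension $d$, with metric $g$ and curvature $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$. Let $I=[a,b]$, $a\le x_1<\dots<x_n\le b$, and $y_1,\dots,y_n\in M$. We assume $2\le m\le n$. (For $m=1$ the penalty bounds the length, and existence is immediate.)

Write $D$ for covariant differentiation along a curve $\gamma$, with $D\gamma=\gamma'$. All curves belong to the Sobolev class $H^m(I,M)$, and we put
$$J\gamma=\int_I|D^m\gamma|^2dx,\qquad E\gamma=\sum_{\nu=1}^n\operatorname{dist}(\gamma(x_\nu),y_\nu)^2 .$$
Let $v(x)\in\mathbb R^d$ be the components of $\gamma'$ in a parallel orthonormal frame. Then $D^k\gamma$ has the components $v^{(k-1)}$. Conversely, by completeness, any $v\in H^{m-1}$ and any initial frame determine a curve on all of $I$. A curve with $D^m\gamma=0$ is called a *polynomial*, and the class of these is denoted by $\pi_{m-1}(M)$.

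The class $\mathcal S_m(M)$ of *natural splines* consists of the curves $\gamma\in C^{2m-2}(\mathbb R,M)$ that are smooth on each $[x_\nu,x_{\nu+1}]$ and satisfy
$$D^{2m}\gamma+\sum_{k=1}^{m-1}(-1)^{k+1}R(D^{2m-1-k}\gamma,D^k\gamma)\gamma'=0\quad\text{between the knots},\tag{1}$$
$$D^m\gamma=0\quad\text{outside }[x_1,x_n].\tag{2}$$

Equation (1) is due to Noakes, Heinzinger and Paden for $m=2$, and to Camarinha, Silva Leite and Crouch in general [3]. Necessary conditions and algorithms for smoothing on manifolds are given in [4], and regression by polynomials is studied in [5]. On existence the following is known.

- Giambò, Giannoni and Piccione [6] obtained solutions with derivatives prescribed at the ends.
- Heeren, Rumpf and Wirth [7] showed that a minimizing cubic interpolant may fail to exist when only positions are prescribed. They restored existence by adding a multiple of $\int|\gamma'|^2$ to $J$.
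- Corona, Giambò and Piccione [8] showed that one prescribed velocity suffices for cubic interpolation, and proved regularity for all orders.
- Lin and Tran [9] constructed interpolating and least squares splines of all orders by a gradient flow, with the derivatives up to order $m-1$ prescribed at both ends.

**3. *Graduation by Spline Curves.*** — We impose no boundary conditions and add no further term.

PROBLEM 1. *Given $\epsilon>0$, find a curve for which*
$$\epsilon J\gamma+E\gamma=\text{minimum}.\tag{3}$$

Our hypothesis on $M$ is the following.

(H) *There is a point $o$ such that $\exp_o$ is a diffeomorphism and $\rho=\operatorname{dist}(o,\cdot)$ satisfies $\operatorname{Hess}(\rho^2/2)\ge c\,g$ for some constant $0<c\le1$.*

Every Hadamard manifold satisfies (H), with $c=1$ and any $o$. A rotationally symmetric metric $d\rho^2+h(\rho)^2d\theta^2$ satisfies it if $\rho h'/h\ge c$. Thus some manifolds of everywhere positive curvature, such as a paraboloid of revolution, are also included.

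THEOREM 1. *Let $M$ satisfy* (H), *and fix $\epsilon>0$ and the abscissae.*

(i) *Problem 1 has a solution for all data. Every solution is the restriction of a spline $\gamma\in\mathcal S_m(M)$, and*
$$(-1)^m\epsilon\,\{D^{2m-1}\gamma(x_\nu+0)-D^{2m-1}\gamma(x_\nu-0)\}=r_\nu,\tag{4}$$
*where $r_\nu$ is the initial velocity of the shortest geodesic going from $\gamma(x_\nu)$ to $y_\nu$ in unit time.*

(ii) *For almost all $(y_1,\dots,y_n)\in M^n$, all solutions have the same graduated values $\gamma(x_1),\dots,\gamma(x_n)$.*

(iii) *There is $\delta>0$ such that the solution is unique whenever all $\rho(y_\nu)\le\delta$.*

For $M=\mathbb R$ a dilation brings any data into the range of (iii), and (1), (2) describe the ordinary natural splines. Theorem 1 therefore contains Theorem 1 of [1] for $m\ge2$. We do not know whether the whole curve is unique for almost all data when $n>m$.

The companion problems of [1] are
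$$J\gamma=\text{minimum},\quad\text{subject to }\gamma(x_\nu)=y_\nu\ \ (\nu=1,\dots,n),\tag{5}$$
$$E\gamma=\text{minimum},\quad\text{subject to }J\gamma\le u.\tag{6}$$
For $u=0$, problem (6) asks for a least squares polynomial.

THEOREM 2. *Let $M$ satisfy* (H).

(i) *Problems* (5) *and* (6), *for any $u\ge0$, have solutions for all data. The solutions of* (5) *are natural splines.*

(ii) *Let $\gamma_k$ solve* (3) *with $\epsilon=\epsilon_k$. If $\epsilon_k\to0$, a subsequence converges in $C^1$ to a solution of* (5). *If $\epsilon_k\to\infty$, a subsequence converges in $C^1$ to a least squares polynomial.*

(iii) *If $n=m$, some polynomial of $\pi_{m-1}(M)$ interpolates the data.*

Both theorems depend on the next one.

THEOREM 3. *There is a constant $C$, depending only on $m$, $c$, $I$ and $x_1,\dots,x_m$, such that every curve in every manifold satisfying* (H) *obeys*
$$\max_I|\gamma'|\le C\Big(\max_{\nu\le m}\rho(\gamma(x_\nu))+\int_I|D^m\gamma|\,dx\Big).\tag{7}$$

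In particular, one constant serves for all Hadamard manifolds of all dimensions. Fewer than $m$ abscissae would not suffice, even on the line.

**4. *A Bound for the Speed.*** — On the line, (7) comes from the fact that a nonzero polynomial of degree $m-1$ cannot have $m$ zeros. Our substitute is a count of total curvature. A fast curve must turn through nearly $\pi$ between consecutive visits to a bounded set, whereas a polynomial velocity of degree $m-2$ turns through at most $(m-2)\pi$.

LEMMA 1. *Suppose that $V_k=\max|v_k|>0$ and $V_k^{-1}\int_I|v_k^{(m-1)}|\to0$. Then a subsequence of $w_k=v_k/V_k$ converges in $W^{m-1,1}(I)$ to a polynomial $P\not\equiv0$ of degree at most $m-2$. If the Euclidean target spaces vary with $k$, this holds after suitable isometric embeddings in one Hilbert space.*

*Proof.* Let $P_k$ be the Taylor polynomial of $w_k$ at $a$, of degree $m-2$. Then $w_k-P_k\to0$ in $W^{m-1,1}$ and uniformly, so that $\max|P_k|\to1$. The coefficients of $P_k$ span at most $m-1$ dimensions, so varying targets can be embedded with all $P_k$ taking values in a fixed $\mathbb R^{m-1}$. A subsequence of the $P_k$ then converges. ∎

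For an arc on which $v\ne0$, the *total curvature* is $\tau=\int|(v/|v|)'|\,dx$. The next lemma is a variant, for open arcs, of Fenchel's theorem and its extension to nonpositive curvature [10].

LEMMA 2. *For each $\beta>0$ there is $\lambda=\lambda(\beta,c)$ with the following property. Under* (H), *a regular arc with absolutely continuous tangent, whose ends lie in a ball $\rho\le r$ $(r>0)$ and whose length is at least $\lambda r$, has $\tau\ge\pi-\beta$.*

*Proof.* Parametrize by arc length $s\in[0,\ell]$. Let $T$ be the tangent, $\kappa=|DT|$, and $\rho_1=\rho(s_1)$ the maximum of $\rho$ on the arc. We may assume $\tau<\pi$. Integrating $(\rho^2/2)''\ge c-\rho\kappa$ gives
$$c\ell\le2r+\pi\rho_1.\tag{8}$$
Hence $\rho_1/r$ is large when $\lambda$ is large.

Let $s_0<s_1$ be the last point before $s_1$ at which $\rho=r$. On $[s_0,s_1]$ let $\theta\in[0,\pi]$ be the angle between $T$ and $\nabla\rho$. It is absolutely continuous, and $\rho'=\cos\theta$. By (H) we have $\operatorname{Hess}\rho(T,T)\ge(c/\rho)\sin^2\theta$, and $DT\perp T$ gives $|\langle\nabla\rho,DT\rangle|\le\kappa\sin\theta$. Therefore
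$$\theta'\le\kappa-(c/\rho)\sin\theta$$
almost everywhere. (On the set where $\theta$ is $0$ or $\pi$, $\theta'=0$ almost everywhere.) The function $\psi=\arcsin\,(r/\rho)^c$ satisfies $\psi'=-(c/\rho)\tan\psi\cos\theta$ on $(s_0,s_1]$. Thus
$$(\theta-\psi)'\le\kappa-\frac c\rho\,\frac{\sin(\theta-\psi)}{\cos\psi},$$
and the right side is at most $\kappa$ wherever $\theta\ge\psi$.

At $s_0$ we have $\theta\le\pi/2=\psi$, and at $s_1$ we have $\theta=\pi/2$. It follows that $\int_{s_0}^{s_1}\kappa\,ds\ge\arccos\,(r/\rho_1)^c$. The same argument for the reversed arc gives
$$\tau\ge2\arccos\,(r/\rho_1)^c,$$
and (8) completes the proof. ∎

LEMMA 3. *If $Q$ is a vector polynomial of degree $q$ without real zeros, then $\int_I|(Q/|Q|)'|\,dx\le\pi q$.*

*Proof.* By Crofton's formula, as used by Milnor [11], the length of the spherical curve $Q/|Q|$ is $\pi$ times the mean, over unit vectors $e$, of the number of zeros of $\langle e,Q\rangle$ in $I$. For almost all $e$ this number is at most $q$. ∎

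*Proof of Theorem 3.* Suppose that no constant will do. Then there are manifolds $M_k$, satisfying (H) with the same $c$, and curves $\gamma_k$ with $V_k=\max|\gamma_k'|>0$, such that
$$\max_{\nu\le m}\rho(\gamma_k(x_\nu))=o(V_k),\qquad\int_I|D^m\gamma_k|=o(V_k).$$
Let $P$ be given by Lemma 1, and let $z$ be the number of its distinct real zeros. Dividing by a scalar polynomial that carries all these zeros with their multiplicities, we obtain a polynomial $Q$ without real zeros, of degree at most $m-2-z$.

Of the $m-1$ open intervals $(x_\nu,x_{\nu+1})$, $\nu<m$, at least $m-1-z$ contain no zero of $P$. Take one of these, fix $\beta>0$, and put $I_\delta=[x_\nu+\delta,x_{\nu+1}-\delta]$. Choose $\delta>0$ so small that
$$\int_{I_\delta}|P|\,dx>2\delta\,\lambda(\beta,c).$$
For large $k$ the arc $\gamma_k|I_\delta$ is regular, its ends lie in the ball of radius $r=2\delta V_k$, and its length exceeds $\lambda r$. By Lemma 2 its total curvature is at least $\pi-\beta$.

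On $I_\delta$ we have $w_k\to P$ uniformly and $w_k'\to P'$ in $L^1$, and $|P|$ is bounded below. So these total curvatures converge to the integral over $I_\delta$ of $|(P/|P|)'|=|(Q/|Q|)'|$. Since $\beta$ is arbitrary,
$$\int_{x_\nu}^{x_{\nu+1}}|(Q/|Q|)'|\,dx\ge\pi .$$
Adding over the intervals and using Lemma 3, we find $(m-1-z)\pi\le(m-2-z)\pi$, a contradiction. ∎

**5. *Proofs of Theorems 1 and 2.*** — We first record a fact valid on any complete manifold.

LEMMA 4. *If $J\gamma_k$, $E\gamma_k$ and $\max|\gamma_k'|$ are bounded, a subsequence converges in $C^1$ to a curve $\gamma$ with $J\gamma\le\liminf J\gamma_k$.*

*Proof.* The parallel frames remain in a compact part of the frame bundle, and the $v_k$ are bounded in $H^{m-1}$. Along a subsequence the initial frames converge, and $v_k\to v$ weakly in $H^{m-1}$ and uniformly. The frames solve an ordinary differential equation with coefficients $v_k$, so they converge uniformly. Finally, $J=\int|v^{(m-1)}|^2$ is weakly lower semicontinuous. ∎

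*Existence and limits.* Under (H), Theorem 3 shows that the third bound in Lemma 4 follows from the first two. Applied to minimizing sequences, the lemma yields solutions of (3), (5) and (6).

Let $s$ solve (5) and let $Q$ be a least squares polynomial. The curves of Theorem 2(ii) satisfy
$$\epsilon_kJ\gamma_k+E\gamma_k\le\min(\epsilon_kJs,\ EQ).$$
If $\epsilon_k\to0$, then $J\gamma_k\le Js$ and $E\gamma_k\to0$. If $\epsilon_k\to\infty$, then $J\gamma_k\to0$ and $E\gamma_k\le EQ$. In both cases Lemma 4 gives the assertion.

*The spline property.* This step is essentially known [3, 4, 8] and does not use (H). Let $\gamma$ solve (3). Continuing $v$ outside $[x_1,x_n]$ by its Taylor polynomials of degree $m-2$ leaves $E$ unchanged, and lowers $J$ unless (2) already holds on $I$. So (2) holds, and the continued curve is a minimizer on every larger interval.

Consider variations $\exp_\gamma(t\eta)$, where $\eta$ has smooth, compactly supported components in the parallel frame. Commuting covariant derivatives, we find that $v^{(m-1)}=:z$ has the covariant variation
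$$\eta^{(m)}+\sum_{k=1}^{m-1}(B_k\eta)^{(m-1-k)},\qquad B_k\eta=R(\eta,v)v^{(k-1)}.$$
For any choice of shortest geodesics, $E$ changes by at most $-2t\sum\langle r_\nu,\eta(x_\nu)\rangle+o(t)$. Using both signs of $t$, we obtain, in the sense of distributions,
$$(-1)^mz^{(m)}+\sum_{k=1}^{m-1}(-1)^{m-1-k}B_k^Tz^{(m-1-k)}=\epsilon^{-1}\sum_\nu r_\nu\,\delta_{x_\nu}.\tag{9}$$
In particular, the $r_\nu$ are determined by $\gamma$.

If $z\in H^j_{\rm loc}$ with $j\ge0$, then $B_k\in H^{j+m-k}_{\rm loc}$, and the sum on the left of (9) lies in $H^{j-m+2}_{\rm loc}$. The right side lies in $H^{-1}$, so $z\in H_{\rm loc}^{\min(j+2,\,m-1)}$. Starting from $j=0$ we reach $z\in H^{m-1}_{\rm loc}$, whence $\gamma\in C^{2m-2}$. Between the knots, (9) is now an ordinary differential equation, so $\gamma$ is smooth on each closed interval between them. By the symmetries of $R$, (9) amounts to (1) and (4).

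For (5) we use only those $\eta$ that vanish at the knots. We obtain (9) with unspecified vectors on the right, and conclude in the same way.

*Proof of Theorem 1(ii).* Let $W(y)$ be the minimum value in (3). By the triangle inequality, $W^{1/2}$ is Lipschitz on $M^n$, so $W$ is differentiable almost everywhere. At a point of differentiability let $\gamma$ be any solution, and let $\xi_\nu$ be a shortest vector with $\exp_{y_\nu}\xi_\nu=\gamma(x_\nu)$. Keeping $\gamma$ fixed and moving $y_\nu$ in a direction $\zeta$ gives
$$W(\text{moved data})\le W(y)-2t\langle\xi_\nu,\zeta\rangle+o(t).$$
Hence $\operatorname{grad}_{y_\nu}W=-2\xi_\nu$, and $\gamma(x_\nu)=\exp_{y_\nu}(-\tfrac12\operatorname{grad}_{y_\nu}W)$ does not depend on the solution.

*Proof of Theorem 1(iii).* Identify $M$ with $\mathbb R^d$ by normal coordinates at $o$, and let $g_\delta$ be the metric with components $g_{ij}(\delta\xi)$, $0\le\delta\le1$. This family is smooth in $\delta$, and $g_0$ is Euclidean. For $\delta>0$, $g_\delta$ is isometric to $\delta^{-2}g$. Every $g_\delta$ satisfies (H) with the same $c$ and with $\rho(\xi)=|\xi|$.

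Rescaling multiplies $J$ and $E$ by the same factor, so it suffices to treat $g_\delta$ with data in the unit ball. Comparison with the constant curve $0$ gives $\epsilon J+E\le n$ for each solution. By (7), all solutions lie in a ball $B\subset H^m(I,\mathbb R^d)$ that is independent of $\delta$ and of the data.

As $\delta\to0$, the Christoffel symbols of $g_\delta$ tend to $0$, and its squared distance tends to $|\xi-\xi'|^2$, with all derivatives on bounded sets. Thus the second derivative of $\epsilon J+E$ converges, uniformly on $B$ and in the data, to the form
$$2\epsilon\int_I|\eta^{(m)}|^2dx+2\sum_\nu|\eta(x_\nu)|^2.$$
Since $n\ge m$, this form is coercive on $H^m$. For small $\delta$ the functional is therefore strictly convex on $B$, and its minimizer is unique.

*Proof of Theorem 2(iii).* For $\xi_0,\dots,\xi_{m-1}\in\mathbb R^d$ let $\gamma$ be the polynomial of the metric $g_\delta$ with $\gamma(x_1)=\xi_0$ and $D^j\gamma(x_1)=\xi_j$ for $1\le j<m$. Put
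$$\Phi_\delta(\xi_0,\dots,\xi_{m-1})=(\gamma(x_1),\dots,\gamma(x_m)).$$
If the right side stays bounded, then (7) bounds the polynomial $v$ on $I$, and hence all the $\xi_j$, uniformly in $\delta$. So $\Phi_\delta$ is a proper homotopy of maps of $\mathbb R^{md}$. As $\Phi_0$ is a linear isomorphism, $\Phi_1$ has degree $\pm1$ and is onto. ∎

**6. *The Exceptional Data.*** — The word "almost" in Theorem 1(ii) cannot be removed.

THEOREM 4. *In the hyperbolic plane, with $m=2$ and $n=4$, there are abscissae, data and $\epsilon>0$ for which Problem 1 has two solutions with different graduated values.*

*Proof.* Let $\Lambda$ and $\sigma$ be perpendicular geodesics through $o=\sigma(0)$, with $\sigma$ of unit speed. Take the abscissae $0,1,2,2+\eta$ in $I=[0,3]$. For $A>T>0$ and $|s|\le T$, let $y_1\in\Lambda$ be at distance $T$ from $o$, and let
$$y_2=o,\qquad y_3=\sigma(s+A),\qquad y_4=\sigma(s-A).$$

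First let $\eta=0$, and minimize $E$ among geodesics. The function $F(p)=\operatorname{dist}(p,y_3)^2+\operatorname{dist}(p,y_4)^2-2A^2$ satisfies $F(p)\ge2\operatorname{dist}(p,\sigma(s))^2$, with equality on $\sigma$.

Suppose that $\gamma(2)\in\Lambda$, at distance $h$ from $o$. The hyperbolic theorem of Pythagoras shows that the distances from $\gamma(2)$ to $y_3$, $y_4$ are at least $A\pm s+\log\cosh h$. Hence $F(\gamma(2))\ge2s^2+4A\log\cosh h$. The triangle inequality gives $\operatorname{dist}(\gamma(0),y_1)+2\operatorname{dist}(\gamma(1),o)\ge T-3h$. Therefore, if $A$ is large enough in terms of $T$,
$$E\gamma-2A^2\ge2s^2+\tfrac15(T-3h)_+^2+4A\log\cosh h\ge2s^2+\tfrac15T^2-1.\tag{10}$$

On the other hand, every segment from $y_1$ to a point $\sigma(u)$ passes within distance $1$ of $o$. Take $|u|=T/11$ with $us\ge0$. Traverse this segment so that $\gamma(0)$ is at distance $2T/11$ from $y_1$ and $\gamma(2)=\sigma(u)$. Then $\operatorname{dist}(\gamma(1),o)=4T/11+O(1)$, and
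$$E\gamma-2A^2\le2s^2+\tfrac2{11}T^2+O(T).$$
For large $T$ this is smaller than (10). So, for every $s$, no least squares geodesic has $\gamma(2)\in\Lambda$. For $s=\pm T$ the segment from $y_1$ to $\sigma(s)$ has $E-2A^2\le1$, so every least squares geodesic has $\gamma(2)$ within distance $1$ of $\sigma(\pm T)$.

Now let $\eta\to0$ and $\epsilon\to\infty$. By (7), used with the abscissae $0$ and $1$, and by Lemma 4, the solutions of (3) accumulate only at these least squares geodesics, also when $s$ varies. We may thus fix $\eta>0$ and $\epsilon$ so that no solution has $\gamma(2)\in\Lambda$, and so that $s=T$ and $s=-T$ put $\gamma(2)$ on opposite sides of $\Lambda$.

For each side, the set of $s$ admitting a solution with $\gamma(2)$ on that side is closed, again by Lemma 4. These two nonempty sets cover $[-T,T]$, so they meet. ∎

**7. *The Case of Closed Geodesics.*** — The next theorem adapts the winding construction of [7], which concerns cubic interpolation and makes an additional assumption on geodesic loops.

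THEOREM 5. (i) *Let $\Gamma$ be a closed geodesic of $M$, let $n>md$, and let the differences $x_\nu-x_1$ $(\nu\ge2)$ be rationally independent. Then for almost all data on $\Gamma$, Problem 1 has no solution for any $\epsilon$.*

(ii) *If $M$ is compact and of negative curvature, $d\ge2$ and $n>m$, then for any abscissae and almost all data in $M^n$, Problem 1 has no solution for any $\epsilon$.*

*Proof.* The data that can be interpolated by a polynomial form the image of a manifold of dimension $md$ under a smooth map. This image has measure zero in $\Gamma^n$ in case (i), and in $M^n$ in case (ii). It therefore suffices to show that the infimum in (3) is zero.

In case (i), Kronecker's theorem shows that the geodesics $\Gamma(\alpha+V(x-x_1))$ make $E$ arbitrarily small. In case (ii), the geodesic flow is a K-flow and hence mixing of all orders [12]. So, given neighborhoods of the $y_\nu$, some geodesic of sufficiently high speed visits them at the times $x_\nu$. ∎

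In particular, $c=0$ cannot be allowed in (H), as a capped cylinder shows.

COROLLARY. *Let $M$ be a symmetric space, or a Riemannian covering of a compact manifold of nonpositive curvature. Fix $m\ge2$ and $\epsilon>0$. Then Problem 1 is solvable for all $n\ge m$, all abscissae and all data if and only if $M$ is a Hadamard manifold.*

*Proof.* By Theorems 1 and 5 we need only find a closed geodesic when $M$ is not Hadamard. If $M$ is symmetric, then either its universal cover has a compact factor, which contains closed geodesics, or $M$ has a geodesic loop. In a symmetric space such a loop is closed, because its tangent is the restriction of a Killing field. In the other case $M$ is not simply connected. A nontrivial deck transformation of its universal cover belongs to a cocompact group and therefore has an axis, which projects to a closed geodesic. ∎

**8. *The Case of Compact Symmetric Spaces.*** — Here the failure of existence can be confined to special data, provided that $\epsilon$ is small and $n$ is large.

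Let $M=G/K$ be of compact type, where $G$ is the identity component of the isometry group and $N=\dim G$. Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition and $\vartheta$ its involution. For $y=hK$ put $s_y=\operatorname{Ad}h\;\vartheta\operatorname{Ad}h^{-1}$. Let $q\le N^2$ be the dimension of the span of all the operators $s_y$. We say that $q$ points are in *general position* if their $s_y$ are linearly independent. This excludes only a proper real analytic subset of $M^q$.

THEOREM 6. *Assume one of the following:*

(a) *$M$ is a symmetric space of compact type, $n\ge q\{N^2(m-2)+1\}$, and any $q$ consecutive data are in general position;*

(b) *$M$ is the unit sphere $S^d$, $d\ge2$, $n\ge3m-3$, and no three consecutive data lie on a great circle.*

*Then* (5) *has a solution, and Problem 1 has a solution for all $\epsilon$ below a positive bound depending on the abscissae and the data. These solutions are natural splines.*

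*Proof.* Fix $J_0$ larger than the value of $J$ on some interpolating curve. We claim that for some $\eta>0$ the curves with $J\le J_0$ and $E\le\eta$ have bounded speed. The theorem then follows from Lemma 4 and section 5, since for $\epsilon J_0\le\eta$ these curves include all those with $\epsilon J+E\le\epsilon J_0$.

If the claim fails, there are $\gamma_k$ with $J\gamma_k\le J_0$, $E\gamma_k\to0$ and $V_k=\max|\gamma_k'|\to\infty$. Lift them to curves $h_k$ in $G$ with $h_k^{-1}h_k'=v_k\in\mathfrak p$. Then $v_k$ is the velocity in a parallel frame, and Lemma 1 gives $w_k=v_k/V_k\to P$.

For $w\in\mathfrak p$ the operator $A(w)=-i\operatorname{ad}w$ is Hermitian on $\mathfrak g_{\mathbb C}$. Let $r\ge2$ be the largest number of distinct eigenvalues of $A(P(x))$ on $I$. This number is attained except at the zeros of the Gram determinant of $1,A,\dots,A^{r-1}$, which is a nonzero polynomial of degree at most $N^2(m-2)$. In case (a) there are thus $q$ consecutive abscissae spanning a closed interval $I'$ free of such zeros. On $I'$ the largest eigenvalue of $A(P(x))$ is positive and has constant multiplicity $\mu$.

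For $w$ near $P(I')$, let $\Pi(w)$ be the spectral projection belonging to the $\mu$ largest eigenvalues of $A(w)$. It is smooth in $w$. Put $\Pi_k=\Pi(w_k)$ and $U_k=\operatorname{Ad}h_k$. For any operator function $Z$,
$$(U_kZU_k^{-1})'=U_k\{iV_k[A(w_k),Z]+Z'\}U_k^{-1}.\tag{11}$$

We show that the oscillation of $U_k\Pi_kU_k^{-1}$ on $I'$ tends to zero. By (11), its derivative is $U_k\Pi_k'U_k^{-1}$. If $m=2$, then $P$ is constant and $\Pi_k'\to0$ in $L^1$. If $m\ge3$, we integrate by parts, as in Kato's adiabatic theorem [13]. The operator $\Pi_k'$ is off-diagonal with respect to $\Pi_k$. Because of the spectral gap, there is a unique off-diagonal $X_k$ with $i[A(w_k),X_k]=\Pi_k'$. It is smooth in $w_k$ and linear in $w_k'$, hence bounded in $W^{1,1}(I')$. By (11),
$$U_k\Pi_k'U_k^{-1}=V_k^{-1}\{(U_kX_kU_k^{-1})'-U_kX_k'U_k^{-1}\}.$$
Since $U_k$ is unitary, the integral of this over any subinterval is $O(1/V_k)$.

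Passing to a subsequence, let $h_k(x_\nu)\to h_\nu$, so that $y_\nu=h_\nu K$. We have shown that
$$\Pi_*=\operatorname{Ad}h_\nu\;\Pi(P(x_\nu))\operatorname{Ad}h_\nu^{-1}\tag{12}$$
is the same for all $x_\nu\in I'$. From $\vartheta A(w)\vartheta=-A(w)=\overline{A(w)}$ we obtain $s_{y_\nu}\Pi_*=\overline{\Pi_*}\,s_{y_\nu}$. This relation is linear in $s_{y_\nu}$, so by general position it holds for every $s_y$.

Hence $\Pi_*$ commutes with all products $s_ys_{y'}$. These include $\operatorname{Ad}\exp2\xi$ for $\xi\in\mathfrak p$, and so generate $\operatorname{Ad}G$. The range of $\Pi_*$ is therefore a nonzero $\mathfrak g$-module. On it the element $\operatorname{Ad}h_\nu P(x_\nu)$ acts as a nonzero scalar. This is impossible, since $\mathfrak g=[\mathfrak g,\mathfrak g]$ acts with trace zero.

In case (b), $A(w)$ has the eigenvalues $0,\pm|w|$, and $A(w)=|w|(\Pi(w)-\overline{\Pi(w)})$ for $w\neq0$. The only exceptional points are now the zeros of $P$, of which there are at most $m-2$. So $I'$ may be taken to span three consecutive abscissae. By (12), the element $\operatorname{Ad}h_\nu(P(x_\nu)/|P(x_\nu)|)$ of $\mathfrak{so}(d+1)$ is the same for all three. It generates the rotations of a plane containing $y_\nu$. The three data therefore lie on a great circle, contrary to the hypothesis. ∎

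---

[1] Schoenberg, I. J., *Proc. Nat. Acad. Sci. U.S.A.*, **52**, 947–950 (1964).

[2] Whittaker, E. T., *Proc. Edinburgh Math. Soc.*, **41**, 63–75 (1923).

[3] Noakes, L., G. Heinzinger, and B. Paden, *IMA J. Math. Control Inform.*, **6**, 465–473 (1989); Camarinha, M., F. Silva Leite, and P. Crouch, *ibid.*, **12**, 399–410 (1995).

[4] Machado, L., F. Silva Leite, and K. Krakowski, *J. Dyn. Control Syst.*, **16**, 121–148 (2010); Samir, C., P.-A. Absil, A. Srivastava, and E. Klassen, *Found. Comput. Math.*, **12**, 49–73 (2012).

[5] Hinkle, J., P. Muralidharan, P. T. Fletcher, and S. Joshi, "Polynomial regression on Riemannian manifolds," arXiv:1201.2395.

[6] Giambò, R., F. Giannoni, and P. Piccione, *IMA J. Math. Control Inform.*, **19**, 445–460 (2002); *Math. Control Signals Systems*, **16**, 278–296 (2004).

[7] Heeren, B., M. Rumpf, and B. Wirth, "Variational time discretization of Riemannian splines," arXiv:1711.06069, Lemma 2.15 and Theorem 2.19.

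[8] Corona, D., R. Giambò, and P. Piccione, "A note on the regularity and the existence of Riemannian $k$-splines," *Math. Control Signals Systems* (2025), arXiv:2407.18408.

[9] Lin, C.-C., and D. T. Tran, "Higher-order Riemannian spline interpolation problems: a unified approach via gradient flows," arXiv:2312.10513.

[10] Fenchel, W., *Math. Ann.*, **101**, 238–252 (1929); Tsukamoto, Y., *ibid.*, **210**, 149–151 (1974); Brickell, F., and C. C. Hsiung, *J. Differential Geom.*, **9**, 177–193 (1974).

[11] Milnor, J., *Ann. of Math.*, **52**, 248–257 (1950).

[12] Anosov, D. V., and Ya. G. Sinai, *Russian Math. Surveys*, **22**, no. 5, 103–167 (1967).

[13] Kato, T., *J. Phys. Soc. Japan*, **5**, 435–439 (1950).
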